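# A Short Proof of the Equivalence of Fixed Points and No Regret Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale proved that a finite set of deviations admits an efficient no regret algorithm exactly when fixed points of its convex combinations can be approximated efficiently. We give a self-contained proof in which the harder direction comes down to expanding one square. The learner keeps one nonnegative vector. Its direction specifies which fixed point to compute, and its size specifies how accurately. After each round the learner adds the new regrets to this vector and takes absolute values. There is no auxiliary learning problem, learning rate, projection or schedule of errors.

## 1 Introduction

A player repeatedly picks a point from a convex set and is then paid according to a concave function that she could not foresee. She is judged against a set $\Phi$ of $N$ deviations, each a rule for replacing her point by another. She has no $\Phi$-regret if none of these rules would have raised her long run average payoff. Hazan and Kale [10, Theorem 4] showed that she can achieve this efficiently if and only if she can efficiently approximate fixed points of convex combinations of the deviations.

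Obtaining fixed points from a learner is the easy direction, and we keep the argument of [10] for it. The work lies in constructing the learner. The construction in [10], like those of Blum and Mansour [2], Stoltz and Lugosi [11], and Gordon, Greenwald and Marks [6], has two layers. An inner algorithm with low external regret proposes a mixture of deviations, and an outer one plays a fixed point of the mixture. A complete proof must establish the inner regret bound, transfer it to the outer problem, and add up the fixed point errors. In [10] the first step is a quoted theorem on Exponentiated Gradient.

The most elementary existing alternative, and the work closest to ours, is regret matching. Hart and Mas-Colell [9] based it on Blackwell's squared distance argument [1]. Greenwald and Jafari [7] and Greenwald, Li and Marks [8] extended it to general sets of transformations of a finite action set. Tammelin's variant, regret matching$^+$, uses counters that are truncated at zero and dominate the regrets [12]; D'Orazio and Huang [4] treat it for $\Phi$-regret. We take the squared norm and the dominating counters from this work, and make two changes.

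* **The weights set the accuracy.** We ask that the *unnormalized* weighted sum of the displacements $\phi(\mathbf{x})-\mathbf{x}$ have length at most 1. This directly bounds the cross term of the square, so the fixed point errors need no analysis of their own.
* **The counters are reflected instead of truncated.** Taking absolute values keeps them nonnegative and leaves their norm unchanged, so the squared norm evolves by an identity.

The shortest complete proof we can assemble from earlier work uses regret matching$^+$ as the inner algorithm of [6, 10]. It centers the inner payoffs, checks that they are orthogonal to the counters, bounds the effect of truncation, and expands a square. It then splits the $\Phi$-regret into inner regret and fixed point errors, and chooses and sums a schedule for those errors. Of these steps, we retain only the expansion of the square. Each step removed is short, and the underlying geometry is still Blackwell's. We have not seen either change in the literature, although Zhang, Anagnostides and Sandholm [14] use a different norm preserving operation to add predictions to regret matching.

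More recently, Zhang, Anagnostides, Farina and Sandholm [13] and Farina and Perdomo [5] have avoided fixed points of nonlinear maps by letting the learner play a distribution over points. The equivalence proved here concerns learners that play a single point.

Sections 2 and 3 contain the whole proof, including the $O(\sqrt T)$ regret bound, and rely on no outside result. Section 4, which the equivalence does not need, shows that the same counters also give the logarithmic dependence on $N$ obtained in [10].

## 2 Preliminaries

We use the setting of [10]. Let $K\subset\mathbb{R}^n$ be a nonempty convex compact set of diameter at most 1,¹ with description length $L$. Let $\Phi=\{\phi_1,\dots,\phi_N\}$ be continuous maps $K\to K$ that can be evaluated in polynomial time. Norms are Euclidean, algorithms are deterministic, and time counts operations on real numbers.

### 2.1 No regret algorithms

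In round $t$ the learner plays $\mathbf{x}^{(t)}\in K$ and then sees a concave payoff function $f^{(t)}:K\to\mathbb{R}$. Payoffs are scaled so that $\mathbf{g}^{(t)}=\nabla f^{(t)}(\mathbf{x}^{(t)})$ has norm at most 1. (A supergradient serves equally well.)

**Definition 1** (No $\Phi$-regret algorithm). *Let*

$$\mathrm{Regret}_\Phi(T)=\max_i\sum_{t=1}^T\Big[f^{(t)}(\phi_i(\mathbf{x}^{(t)}))-f^{(t)}(\mathbf{x}^{(t)})\Big].$$

*An algorithm has no $\Phi$-regret if there are $C,c>0$ such that $\mathrm{Regret}_\Phi(T)\le CT^{1-c}$ for every $T$ and every sequence of payoffs.² It is efficient if round $t$ takes $\mathrm{poly}(n,N,t,L)$ time.*

Let $D(\mathbf{x})$ be the $n\times N$ matrix whose $i$-th column is the displacement $\phi_i(\mathbf{x})-\mathbf{x}$, and put

$$\mathbf{r}^{(t)}=D(\mathbf{x}^{(t)})^\top\mathbf{g}^{(t)}\in[-1,1]^N.$$

A concave function lies below its tangent, so the bracket in Definition 1 is at most $r_i^{(t)}$. Hence

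$$\mathrm{Regret}_\Phi(T)\le\max_i\sum_{t=1}^T r_i^{(t)},\quad\text{with equality for linear payoffs.}\tag{1}$$

### 2.2 Fixed points

For a probability vector $\alpha\in\mathbb{R}^N$, write $\phi_\alpha=\sum_i\alpha_i\phi_i$. Then $\phi_\alpha(\mathbf{x})-\mathbf{x}=D(\mathbf{x})\alpha$.

**Definition 2** (FPTAS for fixed points). *An FPTAS for fixed points of $\Phi$ takes a probability vector $\alpha$ and an accuracy $\varepsilon>0$, and returns in $\mathrm{poly}(n,N,L,1/\varepsilon)$ time a point $\mathbf{x}\in K$ with $\|\phi_\alpha(\mathbf{x})-\mathbf{x}\|\le\varepsilon$.*

## 3 Equivalence of Fixed Points and No Regret Algorithms

**Theorem 1** (Hazan and Kale). *A finite set of deviations $\Phi$ has an efficient no $\Phi$-regret algorithm if and only if it has an FPTAS for fixed points.*

The first direction uses the adversary of [10], who always rewards movement in the direction that $\phi_\alpha$ suggests.

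**Lemma 2.** *An efficient no $\Phi$-regret algorithm yields an FPTAS for fixed points of $\Phi$.*

*Proof.* Given $\alpha$ and $\varepsilon$, run the learner. When it plays $\mathbf{x}^{(t)}$, compute $\mathbf{v}^{(t)}=D(\mathbf{x}^{(t)})\alpha$. If $\|\mathbf{v}^{(t)}\|\le\varepsilon$, output $\mathbf{x}^{(t)}$. Otherwise give the learner the linear payoff with gradient $\mathbf{g}^{(t)}=\mathbf{v}^{(t)}/\|\mathbf{v}^{(t)}\|$, so that $\alpha\cdot\mathbf{r}^{(t)}=\|\mathbf{v}^{(t)}\|>\varepsilon$. If $T$ rounds pass without an output, then by the equality case of (1),

$$\varepsilon T<\alpha\cdot\sum_{t=1}^T\mathbf{r}^{(t)}\le\mathrm{Regret}_\Phi(T)\le CT^{1-c}.$$

Thus $T<(C/\varepsilon)^{1/c}$, and the total time is polynomial. $\square$

The second direction is where the two changes enter.

**Lemma 3.** *An FPTAS for fixed points of $\Phi$ yields an efficient algorithm with $\mathrm{Regret}_\Phi(T)\le\sqrt{(N+2)T}$ for every $T$.*

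*Proof.* Start with $\mathbf{w}^{(1)}=\mathbf{0}\in\mathbb{R}^N$. In round $t$,

$$\text{play }\mathbf{x}^{(t)}\text{ with }\ \|D(\mathbf{x}^{(t)})\mathbf{w}^{(t)}\|\le1,\qquad\text{then set }\ \mathbf{w}^{(t+1)}=|\mathbf{w}^{(t)}+\mathbf{r}^{(t)}|,$$

where the absolute value is taken in each coordinate. To find such a point, let $s=\sum_i w_i^{(t)}$ and call the FPTAS with $\alpha=\mathbf{w}^{(t)}/s$ and $\varepsilon=1/s$; if $s\le1$, any point of $K$ will do. This is efficient because $s\le Nt$.

Absolute values preserve the norm, so

$$\|\mathbf{w}^{(t+1)}\|^2=\|\mathbf{w}^{(t)}\|^2+2\,\mathbf{g}^{(t)}\cdot D(\mathbf{x}^{(t)})\mathbf{w}^{(t)}+\|\mathbf{r}^{(t)}\|^2\le\|\mathbf{w}^{(t)}\|^2+2+N.$$

They never decrease a coordinate, so $\sum_{t\le T}r_i^{(t)}\le w_i^{(T+1)}$ for each $i$. By (1),

$$\mathrm{Regret}_\Phi(T)\le\max_i w_i^{(T+1)}\le\|\mathbf{w}^{(T+1)}\|\le\sqrt{(N+2)T}.\qquad\square$$

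Lemmas 2 and 3 prove Theorem 1.

## 4 Logarithmic Dependence on the Number of Deviations

The proof in [10] gives regret $O(\sqrt{T\log N})$. To match this, we keep the same counters and expand a higher even power. The use of a power of order $\log N$ is standard; see Cesa-Bianchi and Lugosi [3]. With reflected counters the expansion is just the binomial theorem.

**Proposition 4.** *An FPTAS for fixed points of $\Phi$ yields an efficient algorithm with $\mathrm{Regret}_\Phi(T)\le7\sqrt{(2+\ln N)T}$ for every $T$.*

*Proof.* Let $p$ be the least positive even integer with $p\ge\ln N$, so that $p\le 2+\ln N$, and let $M_t=\sqrt{p^2+4p(t-1)}$. Update $\mathbf{w}^{(t)}$ as in Lemma 3. Obtain $\mathbf{x}^{(t)}$ from the FPTAS with $\alpha_i$ proportional to $(w_i^{(t)})^{p-1}$ and $\varepsilon=p/M_t$, playing any point if $\mathbf{w}^{(t)}=\mathbf{0}$. This is efficient because $1/\varepsilon\le\sqrt{2t}$.

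Write $\mathbb{E}$ for the uniform average over $i$. We show by induction that $\mathbb{E}[(w_i^{(t)})^p]\le M_t^p$, which is clear for $t=1$. Assume it for $t$, and drop the index $t$. Jensen's inequality gives $\mathbb{E}[w_i^k]\le M^k$ for $0\le k\le p$. The choice of $\mathbf{x}$ gives $\alpha\cdot\mathbf{r}=\mathbf{g}\cdot D(\mathbf{x})\alpha\le p/M$, and hence

$$\mathbb{E}[w_i^{p-1}r_i]\le\frac pM\,\mathbb{E}[w_i^{p-1}]\le pM^{p-2}.$$

This also holds when $\mathbf{w}=\mathbf{0}$. Since $p$ is even and $|r_i|\le1$,

$$\mathbb{E}\big[|w_i+r_i|^p\big]=\sum_{k=0}^p\binom pk\mathbb{E}[w_i^{p-k}r_i^k]\le M^p+p^2M^{p-2}+\sum_{k=2}^p\frac{p^k}{k!}M^{p-k}.$$

The last sum is at most $p^2M^{p-2}$, because $p\le M$ and $\sum_{k\ge2}1/k!<1$. By Bernoulli's inequality, the right side is therefore at most

$$M^p\Big(1+\frac{2p^2}{M^2}\Big)\le M^p\Big(1+\frac{4p}{M^2}\Big)^{p/2}=M_{t+1}^p,$$

which completes the induction.

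As in Lemma 3, it follows that

$$\mathrm{Regret}_\Phi(T)\le\max_i w_i^{(T+1)}\le N^{1/p}M_{T+1}\le e\sqrt{p^2+4pT}.$$

For $T\ge p$ this is at most $e\sqrt{5pT}\le7\sqrt{pT}$. For $T<p$, (1) gives $\mathrm{Regret}_\Phi(T)\le T\le\sqrt{pT}$. $\square$

## Footnotes

¹ This normalization is also used in [10]. Lemma 2 does not need it. If the diameter is at most $\Delta>1$, replace $D$ by $D/\Delta$ in Lemma 3 and Proposition 4. The FPTAS calls still give the required inequalities, and the regret bounds are multiplied by $\Delta$.

² When $K$ and $\Phi$ range over a family of instances, $c$ is fixed and $C$ is at most $\mathrm{poly}(n,N,L)$. This convention is implicit in [10], and both of our algorithms satisfy it.
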